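# How adaptive can a high entropy sampling design be? Rigidity and a $\sqrt N$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large sample theory of pseudo-population resampling assumes that the sampling design is close, in Hellinger distance, to the rejective design with the same inclusion probabilities. This paper studies how far such a design can adapt to the values it observes. Designs have fixed size and inclusion probabilities bounded away from 0 and 1, and the $N$ population values are independent. For large $N$, two results are obtained. (i) An adaptive design at mean distance $\delta$ from its rejective counterpart is at mean distance $O(\delta)$ from a single rejective design, which may depend on the superpopulation but not on the population. (ii) Consider $L$ equal strata, with bounded outcomes, variances bounded below, and Neyman probabilities inside the admissible range, and allow the design a public random seed. For small $\delta$, the minimax regret with respect to Neyman allocation has exact order $\min\{1,L^2/(\delta^2N)\}$. In this model, high entropy and asymptotically optimal allocation are therefore compatible if and only if $L=o(\sqrt N)$. Without the entropy requirement, $L=o(N)$ suffices.

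**Keywords.** Adaptive sampling, finite populations, high entropy designs, Neyman allocation, rejective sampling, replicability.

## 1. Introduction

Much of the asymptotic theory of unequal probability sampling proceeds by comparison with the rejective design; cfr. Hájek (1964), Berger (1998) and Bertail, Chautru and Clémençon (2017). Conti, Marella, Mecatti and Andreis (2017), hereafter CMMA, base their theory of pseudo-population resampling on this comparison. Their high entropy assumption A5 requires a vanishing Hellinger distance between the actual design and the rejective design with the same inclusion probabilities.

A remark at the end of their Section 3 extends their limit theorems for the Hájek estimator to informative designs. It singles out *adaptive* designs, whose choices depend only on the values of sampled units, and leaves the matter there. The scope of this extension depends on which adaptive designs satisfy A5.

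A natural test case is the learning of Neyman (1934) allocation from the data. That problem has a large literature, including Hahn, Hirano and Karlan (2011), Zhao (2023), Dai, Gradu and Harshaw (2023) and, for stratified finite populations, Morikawa, Pervin and Kim (2026). Those procedures are not required to be close to a rejective design. To my knowledge, the price of that requirement has not been determined.

The first result of the present paper is a rigidity property. Assumption A5 lets the approximating rejective design change arbitrarily from one population to another. For independent population values and inclusion probabilities bounded away from 0 and 1, an adaptive design cannot use this freedom: one rejective design serves for nearly all the populations generated by a given superpopulation.

The design may still learn about the superpopulation. The second result gives the exact order of what it can learn in a stratified model, through a lower bound and a matching construction.

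The closest earlier work lies outside survey sampling. An algorithm is *replicable* if, with the same random seed, it usually returns the same output on two independent data sets (Impagliazzo, Lei, Pitassi and Sorrell, 2022). Bun et al. (2023) obtain replicable algorithms by correlated sampling. Hopkins, Impagliazzo, Kane, Liu and Ye (2024) connect replicability with isoperimetry, and show that replicable inference on many parameters has a cost quadratic in their number. The isoperimetric step and the rounding device used below are adapted from this line of work and from Kindler, O'Donnell, Rao and Wigderson (2008). The new points are that A5, a condition on one population at a time, *forces* replicability of the inclusion probabilities, and that a replicable allocation can be turned into a fixed size design close to the rejective design with its own inclusion probabilities.

Section 2 lists the assumptions. Section 3 contains the rigidity property, Section 4 the minimax rate, and Section 5 the design that attains it. Section 6 concludes. Lemmas and proofs are in the Appendix.

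## 2. Assumptions and preliminaries

Let $\mathcal U_N=\{1,\dots,N\}$. A sample $s$ is a subset of size $n$, with indicator vector $D$, and $f=n/N$. The rejective design with parameter $\lambda\in\mathbb R^N$ is
$$R_\lambda(s)=\exp\Big\{\sum_{i\in s}\lambda_i-\psi(\lambda)\Big\},\qquad |s|=n,$$
where $\psi$ is the logarithm of the normalizing constant. For every $\pi\in(0,1)^N$ with sum $n$, there is exactly one rejective design $R[\pi]$ with inclusion probabilities $\pi$ (Chen, Dempster and Liu, 1994). As in CMMA,
$$d_H(P,Q)=\sum_s\Big(\sqrt{P(s)}-\sqrt{Q(s)}\Big)^2 .$$
The total variation distance satisfies $d_H/2\le d_{TV}\le\sqrt{d_H}$. The Euclidean norm is denoted by $\|\cdot\|$.

A design is a measurable family $P=(P_y)$ of distributions on samples, indexed by the population values $y=(y_1,\dots,y_N)$. Its vector of inclusion probabilities is $\pi(y)$. The assumptions are the following.

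- **B1.** The values $Y_1,\dots,Y_N$ are independent, with joint law $\mu$.
- **B2.** The design has fixed size $n$ and is adaptive: $P_y(s)=P_{y'}(s)$ whenever $y_i=y'_i$ for all $i\in s$.
- **B3.** For a constant $0<\kappa<1/2$, one has $\kappa\le\pi_i(y)\le1-\kappa$ for all $i$ and $y$.

The superpopulation model of CMMA satisfies B1 conditionally on the design variables. Assumption B2 is the usual definition of an adaptive design (Thompson and Seber, 1996). It covers every sequential procedure that selects further units on the basis of those already surveyed. A design that does not depend on $y$ is called *conventional*.

Write $R_y=R[\pi(y)]$, and let
$$\delta(P,\mu)=\mathbb E\,d_H(P_Y,R_Y).$$
By bounded convergence, A5 implies $\delta(P,\mu)\to0$. In the sequel, "high entropy" refers to this convergence in mean.

The symbols $c,C,N_0$ denote positive constants, which may change from line to line. They depend only on $\kappa$ and, in the stratified model, on the constant $\sigma_0$ of Section 4.

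## 3. Adaptive designs under a given superpopulation

This section shows that an adaptive design with high entropy is close to a conventional one.

**Proposition 1.** *Assume B1–B3 and $N\ge N_0$. There is a conventional rejective design $R[\pi^\circ]$, depending only on $P$ and $\mu$, such that*
$$\mathbb E\,d_H(P_Y,R[\pi^\circ])+\mathbb E\min\{1,\|\pi(Y)-\pi^\circ\|^2\}\le C\,\delta(P,\mu).$$

The norm is not divided by $N$. Thus, under high entropy, the root mean square difference between $\pi(Y)$ and $\pi^\circ$ is $o_p(N^{-1/2})$. Moreover, the design distribution of every statistic is within $o_p(1)$, in total variation, of its distribution under $R[\pi^\circ]$.

**Remark.** Neither B2 nor B3 can be dropped. Without B2, any family $P_y=R[\pi(y)]$ has $\delta=0$. Without B3, one could survey unit 1 with certainty and let $y_1$ choose between two distant rejective designs for the other units.

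Proposition 1 can be applied along a path of superpopulations. For product laws $\mu_0,\mu_1$, let $\mu_t$ be the product law with marginals $(1-t)\mu_{0i}+t\mu_{1i}$.

**Proposition 2.** *Assume B2, B3 and $N\ge N_0$. If $\delta(P,\mu_t)\le\delta$ for all $t\in[0,1]$, then*
$$N^{-1}\|\mathbb E_{\mu_0}\pi(Y)-\mathbb E_{\mu_1}\pi(Y)\|^2\le C\delta .$$
*In particular, $N^{-1}\|\pi(y')-\pi(y'')\|^2\le C\sup_y d_H(P_y,R_y)$ for any two populations $y',y''$.*

## 4. Learning the optimal allocation

This section determines how well an adaptive design with high entropy can allocate the sample. Fix $0<\sigma_0<1$.

- **B4.** There are $L\ge2$ strata of $M=N/L$ units each. The values in stratum $l$ have a common law on $[-1,1]$, with standard deviation $\sigma_l\ge\sigma_0$. The class of these product laws is $\mathcal M$.
- **B5.** $2\kappa\le f\sigma_0$ and $f/\sigma_0\le1-2\kappa$.

Let $l(i)$ be the stratum of unit $i$. An allocation is evaluated through the Godambe and Joshi (1965) criterion
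$$V(\pi)=\frac1N\sum_{i=1}^N\sigma_{l(i)}^2\Big(\frac1{\pi_i}-1\Big).$$
For a conventional design and centred outcomes, $V(\pi)/N$ is the anticipated variance of the Horvitz–Thompson estimator of the mean.

For $z\in[\sigma_0,1]^L$ with average $\bar z$, put $w_l(z)=fz_l/\bar z$. By B5, $w_l(z)\in[2\kappa,1-2\kappa]$. The Neyman allocation is $\pi_i^{\rm opt}=w_{l(i)}(\sigma)$, and whenever $\sum_i\pi_i=n$,
$$V(\pi)-V(\pi^{\rm opt})=\frac{\bar\sigma^2}{f^2N}\sum_{i=1}^N\frac{(\pi_i-\pi_i^{\rm opt})^2}{\pi_i}. \tag{1}$$
The *regret* of a design is $\mathrm{Reg}(P,\mu)=\mathbb EV(\pi(Y))-V(\pi^{\rm opt})$. Under B3 it has the same order as $N^{-1}\mathbb E\|\pi(Y)-\pi^{\rm opt}\|^2$.

The class $\mathcal M$ contains the path $\mu_t$ between any two of its members. It also contains two laws whose Neyman allocations are at distance at least $c\sqrt N$. Hence, by Proposition 2, $\delta(P,\mu)$ and $\mathrm{Reg}(P,\mu)$ cannot both vanish uniformly over $\mathcal M$.

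We therefore give the design a *seed* $\omega$, drawn before the survey independently of $Y$ and treated as a design variable. A *seeded design* satisfies B2 and B3 for almost every $\omega$. The quantities $P_y$, $\pi(y)$ and $R_y$ are computed conditionally on $\omega$, and $\delta(P,\mu)$ and $\mathrm{Reg}(P,\mu)$ are averaged over $\omega$. Designs without a seed are a special case.

**Proposition 3.** *Assume B4 and B5. There is a constant $\delta_0>0$ such that, for $N\ge N_0$ and $0<\delta\le\delta_0$,*
$$c\min\Big\{1,\frac{L^2}{\delta^2N}\Big\}\le\inf_P\,\sup_{\mu\in\mathcal M}\mathrm{Reg}(P,\mu)\le C\min\Big\{1,\frac{L^2}{\delta^2N}\Big\},$$
*where the infimum is over seeded designs with $\sup_{\mu\in\mathcal M}\delta(P,\mu)\le\delta$. Without this constraint, the infimum is at most $CL/N$.*

The lower bound with $\delta=\delta_0$ and the upper bound with $\delta=(L/\sqrt N)^{1/2}$ give the threshold.

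**Corollary 1.** *Under B4 and B5, there are seeded designs for which $\delta(P,\mu)$ and $\mathrm{Reg}(P,\mu)$ both tend to zero uniformly over $\mathcal M$ if and only if $L=o(\sqrt N)$.*

At and above the threshold, the whole benefit of adaptation can be lost.

**Proposition 4.** *Assume B4, B5 and $N\ge N_0$. There is a prior on $\mathcal M$, under which all stratum means are zero, with the following properties. The average gain of Neyman allocation over simple random sampling, $\mathbb E[V(f\mathbf 1)-V(\pi^{\rm opt})]$, is at least $c$. For every seeded design whose prior average of $\delta(P,\mu)$ is at most $\delta\le1$,*
$$\mathbb E[V(f\mathbf 1)-V(\pi(Y))]\le C\Big(\sqrt\delta+\frac{\delta\sqrt N}{L}\Big).$$

Thus, if $L/\sqrt N$ stays bounded away from zero, no such design with high entropy has a positive limiting average gain over simple random sampling.

## 5. A class of adaptive designs with high entropy

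This section describes the design behind the upper bound. Pilot estimates are rounded so that they seldom depend on the pilot sample. The rare exceptions still shift $\pi(y)$, and a root mean square shift of order $N^{-1/2}$ already moves $R[\pi(y)]$ by a fixed Hellinger distance. The last step of the design cancels this shift. We assume $L\le\sqrt N$.

### 5.1 Rounding

Let $\mathcal K(z)=\prod_{l=1}^L\frac{15}{16}(1-z_l^2)_+^2$. Each factor is a centred density with Fisher information 10. Differentiation along a segment and the Cauchy–Schwarz inequality give
$$\int|\mathcal K(z-x)-\mathcal K(z-x')|\,dz\le\min\{2,\sqrt{10}\,\|x-x'\|\}. \tag{2}$$

Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a small constant. The seed is a sequence of independent uniform points $(z^{(j)},a_j)$ of $[-1,2]^L\times[0,1]$. For $x\in[\sigma_0,1]^L$, take the first $j$ with $a_j<\mathcal K((z^{(j)}-x)/\varepsilon)$, and let $[x]$ be the projection of $z^{(j)}$ on $[\sigma_0,1]^L$.

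This is correlated sampling (cfr. Holenstein, 2007). The values $[x]$ and $[x']$ coincide if the first point under either of the two graphs lies under both. Hence
$$\|[x]-x\|_\infty\le\varepsilon,\qquad \Pr\nolimits_\omega([x]\ne[x'])\le\sqrt{10}\,\|x-x'\|/\varepsilon. \tag{3}$$

### 5.2 The design

Let $k=\lceil2/\kappa\rceil$. In each stratum form $k$ *cells* of $M'=\lfloor M/k\rfloor$ units. The remaining units are *residual*. *Group* $g$ consists of the $g$th cell of every stratum, with indices read modulo $k$. Put $m=\lfloor\kappa M'/4\rfloor$ and $\eta=2m/M'\le\kappa/2$.

*Step 1.* In each cell draw two independent simple random samples of size $m$, and enlarge their union at random to $2m$ units. Survey all these units. They form the pilot sample.

*Step 2.* Compute the standard deviation (with divisor $m$) of each sample of size $m$, and raise it to $\sigma_0$ if it is smaller. Each group $g$ thus gives two estimates of the vector $\sigma$. Call their rounded values $\hat z^g$ and $\tilde z^g$. Set $\hat\pi_i=w_{l(i)}(\hat z^g)$ for $i$ in group $g+1$, and $\hat\pi_i=f$ for residual units. For units in cells, put
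$$t_i=\frac{\hat\pi_i-\eta}{1-\eta},\qquad u_i=\frac{t_i-1/k}{1-1/k}\in[\kappa,1-2\kappa].$$

*Step 3a.* If $\hat z^g=\tilde z^g$ for every $g$, generate an auxiliary sample from $R[\hat\pi]$ without surveying it. If all its cell counts are at least $2m$, enlarge the pilot sample to those counts by simple random sampling within cells, and add the residual units of the auxiliary sample. Otherwise enlarge the pilot sample at random to size $n$.

*Step 3b.* If $\hat z^g\ne\tilde z^g$ for some group, choose $g$ uniformly in $\{1,\dots,k\}$ and survey all of group $g$. Complete the sample by systematic sampling, with probabilities $u_i+\xi_i$ for the non-pilot units of the other groups and $f$ for residual units.

The corrections $\xi_i$ are defined as follows. The census of group $g$ reveals the design distribution $Q_g$ of $\hat z^g$, and hence $d_g=\Pr(\hat z^g\ne\tilde z^g\mid y,\omega)$. If $\hat z^g\neq\tilde z^g$ and $Q_g$ has an atom $z^\circ$ of mass greater than $1/2$, then for $i$ in group $g+1$ put
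$$\xi_i=\frac{k}{(1-\eta)d_g}\int_{\|z-z^\circ\|_\infty\le3\varepsilon_0}\{w_{l(i)}(z^\circ)-w_{l(i)}(z)\}\,Q_g(dz). \tag{4}$$
In all other cases $\xi_i=0$.

**Proposition 5.** *Assume B4, B5, $N\ge N_0$, $L\le\sqrt N$ and $0<\varepsilon\le\varepsilon_0$. Steps 1–3 define a seeded design such that, for every $\mu\in\mathcal M$,*
$$\mathrm{Reg}(P,\mu)\le C\Big(\varepsilon^2+\frac LN\Big),\qquad \delta(P,\mu)\le\frac{CL}{\varepsilon\sqrt N}.$$
*Moreover, there is a vector $\pi^\mu$, depending only on $\mu$ and $\omega$, with the following property. If $S$ is the final sample and $S^\mu\sim R[\pi^\mu]$, the mean total variation distance between the design laws of $(S,\hat\pi)$ and $(S^\mu,\pi^\mu)$ is at most $CL/(\varepsilon\sqrt N)$.*

The last statement bears on resampling. The vector $\hat\pi$ is known to the statistician, whereas $\pi(y)$ generally is not. Suppose that a pseudo-population confidence interval is computed from the sample and $\hat\pi$. Its design coverage then differs, in mean, by at most $CL/(\varepsilon\sqrt N)$ from the coverage of the same procedure under the conventional design $R[\pi^\mu]$.

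## 6. Conclusions

Under B1–B3, the adaptive designs allowed by the high entropy assumption of CMMA are asymptotically conventional under each superpopulation. In the stratified model B4–B5 they can learn the optimal allocation uniformly, provided that a seed is available and there are $o(\sqrt N)$ strata. Neither proviso can be removed.

The lower bounds concern the high entropy assumption, and do not exclude valid resampling for other adaptive designs. They apply a fortiori when A5 holds almost surely, while the construction is shown to satisfy A5 in mean. No claim is made about its computational efficiency.

## Appendix

Besides the triangle inequality for $\sqrt{d_H}$, three elementary inequalities are used. For laws $P,Q$, a function $0\le\varphi\le1$ and a statistic $W$,
$$E_P\varphi\le2E_Q\varphi+2d_H(P,Q), \tag{5}$$
$$E_P\min\{1,\log^2(P/Q)\}\le16\,d_H(P,Q),\qquad E_P\,d_H\big(P(\cdot|W),Q(\cdot|W)\big)\le4\,d_H(P,Q). \tag{6}$$
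The first follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. The second follows from $\min\{1,|\log x|\}\le2|1-x|$ with $x=\sqrt{Q/P}$. For the third, pass through the law that has the $W$-marginal of $P$ and the conditional distributions of $Q$.

Put $b=2\log(1/\kappa)$ and $\|v\|_*=\min_t\|v-t\mathbf 1\|$. A rejective design on any set of units is called *regular* if $\max\lambda_i-\min\lambda_i\le2b$ and its sampling fraction lies in $[\kappa/3,1-\kappa/3]$.

**Lemma 1.** *If $R_\lambda$ has inclusion probabilities in $[\kappa,1-\kappa]$, then $\max\lambda_i-\min\lambda_i\le b$. For a regular design, $c\le\pi_i\le1-c$ and*
$$c\|v\|_*^2\le\mathrm{Var}(v\cdot D)\le C\|v\|_*^2,\qquad Ee^{v\cdot(D-\pi)}\le e^{C\|v\|^2}.$$
*For two regular designs of the same size on the same units,*
$$\|\pi-\pi'\|\asymp\|\lambda-\lambda'\|_*,\qquad d_H(R_\lambda,R_{\lambda'})\asymp\min\{1,\|\lambda-\lambda'\|_*^2\}.$$

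**Proof of Lemma 1.** The indicators of a rejective design are negatively associated (Joag-Dev and Proschan, 1983; Bertail and Clémençon, 2019). Hence $\Pr(D_i=1,D_j=0)\ge\pi_i(1-\pi_j)$. Also,
$$\Pr(D_i=1,D_j=0)=e^{\lambda_i-\lambda_j}\Pr(D_i=0,D_j=1).$$
These two facts give the first claim. For a regular design, the identity bounds $\pi_i/\pi_j$ and $(1-\pi_i)/(1-\pi_j)$ by $e^{2b}$, so that $c\le\pi_i\le1-c$.

Apply negative association and Hoeffding's lemma to the positive and negative parts of $v$, and combine them by the Cauchy–Schwarz inequality. This gives the exponential bound. The upper bound on the variance follows, since $\mathbf 1\cdot D$ is constant.

A uniformly random maximal pairing of the units has $E\sum_{\rm pairs}(v_i-v_j)^2\ge\|v\|_*^2$. Fix a pairing for which the sum is at least $\|v\|_*^2$, and condition on all its sums $D_i+D_j$. The pairs with sum one are then independent, with odds between $e^{-2b}$ and $e^{2b}$. Each pair has sum one with probability at least $c$. This proves the lower bound on the variance.

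Finally, $\pi=\nabla\psi$, the Hessian of $\psi$ is the covariance matrix of $D$, and
$$1-\tfrac12d_H(R_\lambda,R_{\lambda'})=\exp\big\{\psi(\tfrac{\lambda+\lambda'}2)-\tfrac12\psi(\lambda)-\tfrac12\psi(\lambda')\big\}.$$
Integrating the variance bounds along the segment from $\lambda$ to $\lambda'$ gives the last two claims. $\square$

**Lemma 2.** *Let $\pi_i(k)$ be the inclusion probabilities of the rejective design of size $k$ on a set $A$, with $\max\lambda_i-\min\lambda_i\le2b$. Then $0\le\pi_i(k+1)-\pi_i(k)\le3e^{2b}/|A|$ for $0\le k<|A|$.*

**Proof of Lemma 2.** Let $a_i=e^{\lambda_i}$. Let $e_k$ be the elementary symmetric polynomials of these numbers, and $e_k^{(i)}$ those with $a_i$ omitted. The odds of $\pi_i(k)$ are $a_ie^{(i)}_{k-1}/e^{(i)}_k$, which increase with $k$ by Newton's inequalities.

Put $x_k=e_k/e_{k+1}$, with $x_{-1}=0$ and $x_{|A|}=\infty$, and $q_i(x)=xa_i/(1+xa_i)$. The identity $\pi_i(k+1)=x_ka_i(1-\pi_i(k))$ and monotonicity give
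$$\pi_i(k)\le q_i(x_k)\le\pi_i(k+1).$$
The increment is therefore at most
$$g_i=q_i(x_{k+1})-q_i(x_{k-1})=\int_{x_{k-1}}^{x_{k+1}}\frac{a_i\,dx}{(1+xa_i)^2},$$
and $\sum_ig_i\le(k+2)-(k-1)=3$. The integrands for two units differ by a factor of at most $e^{2b}$, so $g_i\le3e^{2b}/|A|$. $\square$

In the next two lemmas, B1–B3 hold, $N\ge N_0$ and $\delta=\delta(P,\mu)$. The first shows that the sample almost determines $R_Y$.

**Lemma 3.** *Let $S\sim P_Y$, and obtain $Y'$ from $Y$ by redrawing the values outside $S$ independently from their marginal laws. Then $\mathbb E\,d_H(R_Y,R_{Y'})\le C\delta$.*

**Proof of Lemma 3.** Let $A$ be an independent, uniformly random subset of $\mathcal U_N$, and $B$ its complement. Let $Y^A$ equal $Y'$ on $A$ and $Y$ on $B$. By B1 and B2, given $(S,Y_S)$ the unsampled values retain their product law. Hence $(S,Y,A)$, $(S,Y',A)$ and $(S,Y^A,A)$ have the same law.

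Let $\lambda,\lambda',\lambda^A$ be the parameters of $R_Y,R_{Y'},R_{Y^A}$, each normalized to have sum zero over $S$. They lie in $[-b,b]^N$. Put
$$\Delta=\lambda'-\lambda,\qquad h=\lambda+\Delta\mathbf 1_A,$$
where the product is coordinatewise. We show first that $\psi(h)$ is close to $\psi(\lambda)$, and then that this forces $\Delta$ to be small.

Let $\mathcal G$ be the event that $A$ contains between one third and two thirds of each of $S$ and $S^c$, and that
$$\Big|\sum_{i\in A}(D_i-\pi_i(Y))\Big|\le C_1\sqrt N.$$
The sum over all units is zero. Thus Chebyshev's inequality gives $\Pr(\mathcal G^c\mid S,Y,Y')\le C/N+1/(4C_1^2)$. The constant $C_1$ is chosen below.

*(a) Consequences of adaptivity.* Let $W$ be a function of $(S,A)$. Write $P_y(\cdot|W)$ and $R_y(\cdot|W)$ for the conditional laws of the sample, when it is drawn from $P_y$ or $R_y$ and $A$ is independent and uniform. By (6),
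$$\mathbb E\,d_H\big(P_Y(\cdot|W),R_Y(\cdot|W)\big)\le4\delta,\qquad \mathbb E\min\Big\{1,\log^2\frac{P_Y(S|W)}{R_Y(S|W)}\Big\}\le64\delta. \tag{7}$$
The same bounds hold for $Y'$ and $Y^A$. If two populations agree on every sample compatible with $W$, then by B2 they have the same $P_y(\cdot|W)$.

Take $W=S\cup B$, a set on which $Y$ and $Y^A$ agree. For $s\subset T$, the probability that $s\cup B=T$ is $2^{-(N-n)}$, whatever $s$ is. So $R_y(\cdot|W=T)$ is the rejective design of size $n$ on $T$ with the restricted parameter, and it is regular on $\mathcal G$. By (7) and Lemma 1,
$$\mathbb E\big[1_{\mathcal G}\min\{1,\|(\lambda^A-\lambda)_{S\cup B}\|_*^2\}\big]\le C\delta.$$
The choice $W=S\cup A$ gives the same bound for $(\lambda^A-\lambda')_{S\cup A}$. If a vector $v$ on $T\supset S$ has sum zero over $S$, then $|t|\le\|v-t\mathbf 1\|/\sqrt n$ for every $t$, whence $\|v\|\le(1+\kappa^{-1/2})\|v\|_*$. These two bounds therefore control $\|\lambda^A-h\|$.

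Next let $k=|S\cap A|$, and let $K$ be the number of units of a generic sample that lie in $A$. For every parameter $\nu$,
$$R_\nu(S)=r_A(\nu)\,r_B(\nu)\,R_\nu(K=k). \tag{8}$$
Here $r_A(\nu)$ is the probability of $S\cap A$ under the rejective design of size $k$ on $A$, and depends only on $\nu_A$. The factor $r_B(\nu)$ is defined likewise.

With $W=(A,S\cap A)$, the second bound in (7) compares $r_B(\lambda^A)$ with $r_B(\lambda)$. With $W=(A,S\cap B)$, it compares $r_A(\lambda^A)$ with $r_A(\lambda')$. With $W$ constant, it compares $R_{\lambda^A}(S)$ with $R_\lambda(S)$, because $P_{Y^A}(S)=P_Y(S)$. Altogether, the variable
$$e=\|\lambda^A-h\|+\Big|\log\frac{r_A(\lambda^A)}{r_A(h)}\Big|+\Big|\log\frac{r_B(\lambda^A)}{r_B(h)}\Big|+\Big|\log\frac{R_{\lambda^A}(S)}{R_\lambda(S)}\Big|$$
satisfies
$$\mathbb E[1_{\mathcal G}\min\{1,e^2\}]\le C\delta. \tag{9}$$

*(b) The last factor in (8).* The gradient of $\nu\mapsto\log R_\nu(K=k)$ is $E_\nu[D|K=k]-E_\nu D$. Apply Lemma 2 on $A$ and on $B$. On $\mathcal G$, for $\nu\in[-b,b]^N$, it bounds the norm of this gradient by $CN^{-1/2}E_\nu|K-k|$.

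On the segment from $h$ to $\lambda^A$ we have $\|\nu-\lambda\|\le\|\Delta\|+e$. By Lemma 1 and the definition of $\mathcal G$,
$$E_\nu|K-k|\le\sqrt{\mathrm{Var}_\nu K}+|E_\nu K-E_\lambda K|+|E_\lambda K-k|\le C\sqrt N\,(1+\|\Delta\|+e+C_1).$$
Our normalization gives $\log R_\lambda(S)=-\psi(\lambda)$ and $\log R_h(S)=\sum_{i\in S}h_i-\psi(h)$. Define
$$\Gamma(A)=\psi(h)-\sum_{i\in S}h_i=-\log R_h(S).$$
This is the value of $\psi$ at $h$ once $h$ too is normalized over $S$, and $\Gamma(\emptyset)=\psi(\lambda)$. From (8), on $\mathcal G\cap\{e\le1\}$,
$$|\Gamma(A)-\Gamma(\emptyset)|\le C_2\,e\,(1+\|\Delta\|), \tag{10}$$
where $C_2$ depends only on $\kappa$ and $C_1$.

*(c) Anticoncentration.* Condition on $(S,Y,Y')$. Then $\Delta$ is fixed and $A$ is uniform. The $i$th partial derivative of $\nu\mapsto-\log R_\nu(S)$ is $E_\nu D_i-1\{i\in S\}$. On $[-b,b]^N$ it has constant sign and absolute value in $[c,1]$, by Lemma 1.

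Adding $i$ to $A$ therefore changes $\Gamma$ in a direction that does not depend on $A$, by an amount between $c|\Delta_i|$ and $|\Delta_i|$. Bessel's inequality, applied to the indicators $1\{i\in A\}$, gives $\mathrm{Var}\,\Gamma\ge c\|\Delta\|^2$. The bounded differences inequality gives $E(\Gamma-E\Gamma)^4\le C\|\Delta\|^4$. The Paley–Zygmund inequality, applied to the squared difference of two independent copies of $\Gamma$, then yields
$$\Pr\big(|\Gamma(A)-\Gamma(\emptyset)|\ge c_1\|\Delta\|\ \big|\ S,Y,Y'\big)\ge2c_1,$$
where $c_1>0$ depends only on $\kappa$.

Choose $C_1$ and $N_0$ so that $\mathcal G^c$ has conditional probability at most $c_1$. By (10), with conditional probability at least $c_1$, the event $\mathcal G$ holds and $\min\{1,e^2\}\ge c\min\{1,\|\Delta\|^2\}$. Thus (9) gives $\mathbb E\min\{1,\|\Delta\|^2\}\le C\delta$, and Lemma 1 completes the proof. $\square$

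**Lemma 4.** *If $Y^*$ is an independent copy of $Y$, then $\mathbb E\,d_H(R_Y,R_{Y^*})\le C\delta$ and $\mathbb E\min\{1,\|\pi(Y)-\pi(Y^*)\|^2\}\le C\delta$.*

**Proof of Lemma 4.** Represent $R_y$ as Poisson sampling conditioned on size $n$, with parameters $p_i(y)$ of sum $n$. Their odds differ by a factor of at most $e^b$, so $p_i(y)\in[2\alpha,1-2\alpha]$ for some $\alpha=\alpha(\kappa)>0$. The Jacobian of $\lambda\mapsto p$ is $\mathrm{diag}(v)-vv^{\top}/\sum_iv_i$, with $v_i=p_i(1-p_i)$. Hence $\|p-p'\|\le\|\lambda-\lambda'\|_*$.

Let $\Lambda_y(\cdot|s)$ be the law of a set $J\subset s^c$ that contains each $i\notin s$ independently, with probability $\alpha/(1-p_i(y))\in[\alpha,1/2]$. Subadditivity of $d_H$ over products and Lemma 1 give
$$d_H\big(\Lambda_y(\cdot|s),\Lambda_{y'}(\cdot|s)\big)\le C\,d_H(R_y,R_{y'}). \tag{11}$$
Let $y^J$ be $y$ with the values in $J$ redrawn, and put $\varphi(y,J)=\frac12\mathbb E\,d_H(R_y,R_{y^J})\in[0,1]$.

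First take $(Y,S,Y')$ as in Lemma 3, and $J\sim\Lambda_{Y'}(\cdot|S)$. Given $(S,Y',J)$, the values of $Y$ outside $S$ have their product law. So $(Y^J,Y')$ is distributed as $(Y,Y')$, and Lemma 3 gives $\mathbb E\varphi(Y,J)\le C\delta$.

Now replace $\Lambda_{Y'}$ by $\Lambda_Y$, and then replace $S\sim P_Y$ by $S\sim R_Y$. The first change moves the joint law by at most $C\delta$ in $d_H$, by (11) and Lemma 3. The second moves it by $\delta$. By (5),
$$\mathbb E\varphi(Y,J)\le C\delta\quad\text{when } S\sim R_Y,\ J\sim\Lambda_Y(\cdot|S). \tag{12}$$

If $S$ were a Poisson sample, $J$ would contain each unit independently with probability $\alpha$. Call this law $\beta$. Given $J$, the sample would be Poisson on $J^c$ with parameters $p_i/(1-\alpha)$. Therefore, in (12), the law of $J$ given $y$ has density
$$\Pr\nolimits_{Po}(|S|=n\mid J)\,/\Pr\nolimits_{Po}(|S|=n) \tag{13}$$
with respect to $\beta$.

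Call $(y,J)$ *good* if $|\sum_{i\notin J}p_i(y)/(1-\alpha)-n|\le C_3\sqrt N$. By Chebyshev's inequality, $C_3$ can be chosen so that, for every $y$, the bad sets have $\beta$-probability at most $\alpha/4$.

A sum $X$ of independent Bernoulli variables with variance $v$ satisfies the local limit theorem
$$\sup_j\Big|\sqrt v\,\Pr(X=j)-\phi\Big(\frac{j-EX}{\sqrt v}\Big)\Big|\le\frac C{\sqrt v},$$
where $\phi$ is the standard normal density (cfr. Pitman, 1997). For a good pair and $N\ge N_0$, both variances involved in (13) are of order $N$, so (13) is at least $c$. Consequently, for $J\sim\beta$ *independent* of $Y$,
$$\mathbb E\big[d_H(R_Y,R_{Y^J})\,1\{(Y,J)\text{ good}\}\big]\le C\delta. \tag{14}$$

Let $g$ be a bounded function with $\mathbb Eg(Y)=0$. The Hoeffding decomposition gives
$$\mathbb E(g(Y)-g(Y^J))^2\ge2\alpha\,\mathrm{Var}\,g(Y).$$
Given $J$, the pair $(Y,Y^J)$ is exchangeable. The event that both $(Y,J)$ and $(Y^J,J)$ are bad thus contributes at most
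$$4\,\mathbb E[g(Y)^21\{(Y,J)\text{ bad}\}]\le\alpha\,\mathrm{Var}\,g(Y).$$
Using exchangeability on the complementary event, we obtain
$$\alpha\,\mathrm{Var}\,g(Y)\le2\,\mathbb E\big[(g(Y)-g(Y^J))^2\,1\{(Y,J)\text{ good}\}\big].$$
Apply this to the centred version of $y\mapsto\sqrt{R_y(s)}$, sum over $s$, and use (14). This proves the first claim. The second follows from Lemma 1. $\square$

**Proof of Proposition 1.** By Lemma 4 and Fubini's theorem, some $y^\circ$ satisfies $\mathbb E\,d_H(R_Y,R_{y^\circ})\le C\delta(P,\mu)$. Take $\pi^\circ=\pi(y^\circ)$, and use the triangle inequality and Lemma 1. $\square$

**Proof of Proposition 2.** We may assume that $\delta$ is smaller than a constant. Let $\pi^t$ be the vector supplied by Proposition 1 for $\mu_t$. By Markov's inequality, the set $\{y:\|\pi(y)-\pi^t\|\le C\sqrt\delta\}$ has $\mu_t$-probability at least $4/5$.

Write $t=\sin^2x$, and let $x$ run through a grid of $O(\sqrt N)$ points with mesh at most $1/(2\sqrt N)$. For adjacent points, each pair of marginals has Hellinger affinity at least $\cos(1/(2\sqrt N))$. So the two product laws have $d_H\le1/4$ and $d_{TV}\le1/2$. The two corresponding sets must intersect, and adjacent vectors $\pi^t$ are within $C\sqrt\delta$ of each other. Summing over the grid gives $\|\pi^0-\pi^1\|^2\le CN\delta$. Finally,
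$$N^{-1}\|\mathbb E_{\mu_t}\pi(Y)-\pi^t\|^2\le\mathbb E_{\mu_t}\min\{1,\|\pi(Y)-\pi^t\|^2\}\le C\delta.$$
For the last statement, take $\mu_0$ and $\mu_1$ to be point masses. $\square$

The lower bounds use the following prior, with $0<\tau\le1$. Let $\theta_l$ and $\epsilon_i$ be independent standard normal variables, and put $X_i=\tau\theta_{l(i)}+\epsilon_i$. Let $|Y_i|=1$ if $X_i>0$ and $|Y_i|=\sigma_0$ otherwise, and give the $Y_i$ independent symmetric signs. Given $\theta$, the law of $Y$ belongs to $\mathcal M$, with zero means and
$$\sigma_l^2=\sigma_0^2+(1-\sigma_0^2)\Phi(\tau\theta_l),$$
where $\Phi$ is the standard normal distribution function. Let $Y^*$ be a conditionally independent copy of $Y$ given $\theta$, and put $I=1+M\tau^2$.

**Lemma 5.** *For every measurable map $v$ with values in $[-1,1]^L$, and every odd function $u$ with $|u|\le1$,*
$$\frac1L\sum_{l=1}^L\mathbb E[v_l(Y)u(\theta_l)]\le C\big(1+\sqrt{I/L}\big)\,\mathbb E\min\{1,\|v(Y)-v(Y^*)\|\}.$$

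**Proof of Lemma 5.** Let $G$ and $G^*$ be the vectors of standardized stratum means of $X$ and $X^*$. They are standard normal, with coordinatewise correlation $\varrho=1-1/I$. Given $G$, the vector $Y$ is independent of $(\theta,G^*)$.

Borell's (1985) theorem states that, among sets $E$ of given Gaussian measure, half-spaces maximize $\Pr(G\in E,G^*\in E)$. Suppose that $E$ has measure $a=1-\Phi(t)\in(0,1/2]$. Then
$$\Pr(G\in E,G^*\notin E)\ge\Phi(-1)\Pr\big(t<G_1\le t+\sqrt{1-\varrho^2}\big)\ge c\,a\min\Big\{1,\sqrt{\tfrac{\log(1/a)}I}\Big\}. \tag{15}$$
The last step uses $1-\varrho^2\ge1/I$, and the fact that the normal hazard rate on $[t,\infty)$ is at least $c(1+t)\ge c\sqrt{\log(1/a)}$.

For $z\in[-2,2]^L$, put $H_z=L^{-1}\sum_lz_l\,\mathbb E[u(\theta_l)|G_l]$. This is an average of independent centred variables bounded by 2. Hoeffding's lemma and Jensen's inequality give
$$|\mathbb E[1_E(G)H_z]|\le Ca\min\{1,\sqrt{\log(1/a)/L}\}.$$
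Together with (15), this yields
$$|\mathbb E[1_E(G)H_z]|\le C\big(1+\sqrt{I/L}\big)\,\mathbb E|1_E(G)-1_E(G^*)|.$$
Both sides are unchanged when $E$ is replaced by its complement, so the inequality holds for all $E$. Integration over level sets extends it to bounded nonnegative functions.

Apply it to $g_z(G)=\mathbb E[\mathcal K(z-v(Y))\mid G]$, and integrate over $z$. Since $\mathcal K$ is centred, $\int\mathbb E[g_z(G)H_z]\,dz$ is the left side of the lemma. By Jensen's inequality and (2),
$$\int\mathbb E|g_z(G)-g_z(G^*)|\,dz\le\sqrt{10}\;\mathbb E\min\{1,\|v(Y)-v(Y^*)\|\}.\qquad\square$$

Let $\bar\pi_l(y)$ be the average of $\pi_i(y)$ over stratum $l$, and let $\mathrm{cl}$ denote projection on $[-1,1]$.

**Lemma 6.** *Let $N\ge N_0$, $M\tau^2\ge1$ and $T\ge1$. For a seeded design whose prior average of $\delta(P,\mu)$ is at most $\delta\le1$, and for $u$ as in Lemma 5,*
$$\frac1L\sum_{l=1}^L\mathbb E\Big[u(\theta_l)\,\mathrm{cl}\Big(\frac{\bar\pi_l(Y)-f}{T\tau}\Big)\Big]\le C\Big(\sqrt\delta+\frac{\delta\tau\sqrt N}L\Big).$$

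**Proof of Lemma 6.** Let $v_l$ be the projected quantity, and $x=\|\pi(Y)-\pi(Y^*)\|$. Lemma 4, applied given $(\theta,\omega)$, yields $\mathbb E\min\{1,x^2\}\le C\delta$. Also $\|v(Y)-v(Y^*)\|\le x/(\tau\sqrt M)$. Separating the cases $x>1$ and $x\le1$ gives
$$\mathbb E\min\{1,\|v(Y)-v(Y^*)\|\}\le C\big(\delta+\sqrt{\delta/I}\big).$$
Apply Lemma 5 for each seed and average. The claim follows from $1\le I\le2M\tau^2$ and $\sqrt{M/L}=\sqrt N/L$. $\square$

**Proof of Proposition 4.** Use the prior with $\tau=1$. The average gain of Neyman allocation is $f^{-1}(1-1/L)\mathrm{Var}(\sigma_1)\ge c$. By convexity of $1/x$,
$$V(f\mathbf 1)-V(\pi)\le\frac1{f^2L}\sum_l\sigma_l^2(\bar\pi_l-f)=\frac{1-\sigma_0^2}{2f^2L}\sum_l(2\Phi(\theta_l)-1)(\bar\pi_l-f),$$
where the equality uses $\sum_l(\bar\pi_l-f)=0$. Apply Lemma 6 with $T=1$ and $u=2\Phi-1$. $\square$

**Proof of Proposition 5.** *(a) The design is well defined.* We have $|w_l(z)-w_l(z')|\le C(|z_l-z'_l|+|\bar z-\bar z'|)$. Given $(y,\omega)$, the vectors $\hat z^g$ and $\tilde z^g$ are independent with law $Q_g$. Hence
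$$d_g=1-\sum_zQ_g(\{z\})^2\ge1-Q_g(\{z^\circ\}).$$
By (4), $|\xi_i|\le C\varepsilon_0$. Fix $\varepsilon_0$ so that $|\xi_i|\le\kappa$. The probabilities in Step 3b then lie in $[0,1]$.

The corrections sum to zero, because $\sum_lw_l(z)=fL$. In every group, the average of $t_i$ over non-pilot units is $\bar t=(f-\eta)/(1-\eta)$. With $N'=kLM'$, the expected sample size in Step 3b is therefore
$$\eta N'+(1-\eta)\frac{N'}k\Big\{1+(k-1)\frac{\bar t-1/k}{1-1/k}\Big\}+f(N-N')=n.$$
Systematic sampling thus gives exactly $n$ units. Every decision uses only values of units already included, so B2 holds.

*(b) Inclusion probabilities.* By Lemma 1, the probability that some cell count in Step 3a is below $2m$ is at most $\zeta=CLe^{-cM}$, uniformly in $\hat\pi$. Since $M\ge\sqrt N$, this decays faster than any power of $N$.

Condition on Step 1, and consider a non-pilot unit $i$ of group $g+1$. In Step 3a it is selected with probability $t_i+O(\zeta)$. In Step 3b it is selected with probability $1/k+(1-1/k)u_i=t_i$, plus $\xi_i/k$ when group $g$ meets the conditions for (4). Membership of $i$ in the pilot sample is independent of the pilot samples of group $g$. Averaging over Step 1 gives
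$$\pi_i(y)=\int w_{l(i)}(\chi(z))\,Q_g(dz)+O(\zeta). \tag{16}$$
Here $\chi(z)=z^\circ$ if the atom $z^\circ$ exists and $\|z-z^\circ\|_\infty\le3\varepsilon_0$, and $\chi(z)=z$ otherwise. Residual units have inclusion probability $f+O(\zeta)$. Thus B3 holds for $N\ge N_0$.

*(c) Regret.* Under the joint law of the population and the pilot, each estimate $\hat\sigma$ is based on $m\ge cM$ independent bounded observations per stratum. Since $\sigma_l\ge\sigma_0$,
$$\mathbb E\|\hat\sigma-\sigma\|^2\le CL/M,\qquad\Pr(\|\hat\sigma-\sigma\|_\infty>\varepsilon_0)\le CLe^{-cM}. \tag{17}$$
When $z^\circ$ exists, $\|z^\circ-\sigma\|^2\le2\int\|z-\sigma\|^2Q_g(dz)$. By (3) and (17),
$$\mathbb E\int\|\chi(z)-\sigma\|^2Q_g(dz)\le3\,\mathbb E\|\hat z^g-\sigma\|^2\le CL(\varepsilon^2+1/M).$$
Residual units form a fraction at most $k/M$ of the population. The regret bound now follows from (1) and (16).

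*(d) Distance from the rejective design.* Let $\pi^\mu$ be the value of $\hat\pi$ when every $\hat z^g$ equals $[\sigma]$. Let $q=q(y,\omega)$ be the design probability that at least one of the $2k$ rounded estimates differs from $[\sigma]$. The seed is independent of the unrounded estimates, so (3) and (17) give
$$\mathbb Eq\le\frac C\varepsilon\sqrt{\frac LM}=\frac{CL}{\varepsilon\sqrt N}.$$

Suppose that Step 3a were always run with $\pi^\mu$. The pilot is a simple random sample within each cell, and $R[\pi^\mu]$ is invariant under permutations within cells. The resulting sample would therefore have a law within $\zeta$ of $R[\pi^\mu]$ in total variation. This procedure agrees with the actual one outside an event of probability $q$. So the design laws of $(S,\hat\pi)$ and $(S^\mu,\pi^\mu)$ are within $q+\zeta$, which proves the last statement of the proposition.

Let $r=r(y)$ be the design probability that some estimate has $\|\hat\sigma-\sigma\|_\infty>\varepsilon_0$. If $q<1/2$, then $z^\circ=[\sigma]$ in every group. By (3), $\|\hat\sigma-\sigma\|_\infty\le\varepsilon_0$ implies $\|[\hat\sigma]-[\sigma]\|_\infty\le3\varepsilon_0$. Hence (16) gives $\|\pi(y)-\pi^\mu\|_\infty\le r+C\zeta$. By Lemma 1 and the triangle inequality,
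$$d_H(P_y,R_y)\le C\{q+N(r+\zeta)\}.$$
This also holds, trivially, when $q\ge1/2$. By (17), $N\,\mathbb E(r+\zeta)\le CN^{-1/2}$, and the bound on $\delta(P,\mu)$ follows. $\square$

**Proof of Proposition 3.** *Lower bound.* Use the prior above with $M\tau^2\ge1$, and put $x_l=(w_l(\sigma)-f)/\tau$. Since $\sigma_l$ is a Lipschitz function of $\tau\theta_l$, we have $\mathbb Ex_l^2\le C$.

As $L\ge2$, $\partial w_l/\partial\sigma_l\ge f\sigma_0/2$. So $x_l$ is increasing in $\theta_l$, with derivative at least $c$ for $|\theta_l|\le1$. By symmetry of $\theta_l$, it follows that $\mathbb E[\mathrm{sign}(\theta_l)x_l]\ge c$. Because $|T\,\mathrm{cl}(x/T)-x|\le x^2/T$, a sufficiently large constant $T$ gives
$$\mathbb E[\mathrm{sign}(\theta_l)\,\mathrm{cl}(x_l/T)]\ge c_2>0.$$

Let $\rho$ be the prior average of the regret. By (1), $L^{-1}\sum_l\mathbb E|\bar\pi_l(Y)-w_l(\sigma)|\le C\sqrt\rho$. Since $\mathrm{cl}$ is 1-Lipschitz, Lemma 6 with $u=\mathrm{sign}$ yields
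$$c_2\le C\Big(\frac{\sqrt\rho}\tau+\sqrt\delta+\frac{\delta\tau\sqrt N}L\Big).$$
Take $\tau=\min\{1,c_3L/(\delta\sqrt N)\}$. Choose $c_3\le1$ and $\delta_0\le c_3$ so small that the last two terms contribute at most $c_2/2$. Then $M\tau^2=\min\{M,c_3^2L/\delta^2\}\ge1$, as required, and $\rho\ge c\tau^2$.

*Upper bound.* Let $C_4\ge1$ be the constant in Proposition 5, and put $\varepsilon=C_4L/(\delta\sqrt N)$. If $\varepsilon\le\varepsilon_0$, then $L\le\sqrt N$. Proposition 5 gives $\delta(P,\mu)\le\delta$ and regret at most $CL^2/(\delta^2N)$. If $\varepsilon>\varepsilon_0$, use simple random sampling, which is rejective and has regret at most $C$.

*Without the entropy constraint.* If $M$ is below a suitable constant, simple random sampling has regret at most $C/M$. Otherwise run Steps 1 and 2 without rounding. Complete the sample by systematic sampling, with probabilities $t_i$ for non-pilot units in cells and $f$ for residual units. Then $\pi(y)$ is exactly the design expectation of $\hat\pi$, so B3 holds. By (1) and the first bound in (17), the regret is at most $C/M=CL/N$. $\square$
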